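# The Wiener KL Without a Dark State: Optimal Controls Make Quantum Trajectories Haar Random

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wiener KL regularizer of QMaxCal is the relative entropy between the measurement record of a controlled quantum system and white noise. For dephasing and decay channels it can vanish only if the Lindblad operators have a joint kernel. We ask what it selects when there is none, and solve this control problem at long times for every unital noise model. The smallest rate achievable by open-loop control is the minimum, over the invariant subspaces of the noise, of the rate for a Haar-random state in that subspace. For Pauli noise of total rate $\kappa$ on $N$ qubits it equals $2\kappa/(2^N+1)$. For Hermitian channels with a unique optimal subspace, a policy is asymptotically optimal if and only if it makes the trajectory ensemble Haar random on that subspace. Consequently, if one qubit of a register is monitored, the time-averaged mean square of its polarization is at least the Haar value under every Hamiltonian, and equality forces all moments of the whole register to be Haar. The regularized state-transfer fidelity then tends to $2^{-N}$ at every fixed positive weight. The proofs rest on an exact sum rule for the excess of the Wiener KL over its Haar value.

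## 1 Introduction

A continuously monitored quantum system produces a record whose drift depends on its state. Moody et al. [1] use this to design control pulses. They penalize the divergence $\mathrm{KL}_{\rm W}$ of the record from white noise, or its divergence $R_{\rm DV}$ from the nearest process with constant drift. For dephasing and decay channels, they prove that $\mathrm{KL}_{\rm W}$ vanishes exactly on the joint kernel of the Lindblad operators, and $R_{\rm DV}$ exactly on decoherence-free evolutions.

Many noise models have no joint kernel, and then the zero set says nothing about the minimizers. For a dephased qubit, [1] warns that $\mathrm{KL}_{\rm W}$ favors the equator of the Bloch sphere, where the drift is zero. But measurement backaction moves the state off the equator, and a pulse fixed in advance cannot know in which direction. How white can an open-loop controller make the record, and what must it do to the state?

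We show that it should choose an invariant subspace of the noise and scramble the state within it. Our results are as follows.

1. We find the **exact optimal rate of both regularizers** for every unital noise model, over all time-dependent Hamiltonians (Theorem 1). This yields a ceiling on the fidelity of regularized policies (Corollary 2).
2. We prove **rigidity**. For Hermitian channels with a unique optimal subspace, the optimal rate can be reached only by making the trajectories Haar random there (Theorem 3).
3. We derive a **sum rule** for arbitrary channels (Proposition 4). For unital noise and Haar-random inputs it solves the problem at every finite time.

## 2 Related Work

**Record divergences as control costs.** The regularizers and their zero sets are due to [1]. Bugu and Ozaydin [2] find the exact high-effort trade-off between record divergence and control effort for feedback reset of one qubit. They also show that open-loop drives make that divergence infinite. Neither work determines an optimal positive rate. Lemma 6 below is a Holevo-type bound of the kind studied by Barchielli and Lupieri [3].

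**Feedback and random control.** Jacobs' feedback protocol [4] holds a qubit unbiased to the measurement, so its record has no drift. Our lower bounds are therefore specific to open-loop control. Combes, Wiseman and Scott [5] use random unitaries as an open-loop substitute for feedback in rapid purification. Our upper bound uses the same device. The main work here is the matching lower bound.

**Haar-random state ensembles.** Haar statistics of conditional states are studied under the name of deep thermalization [6, 7], and Mark et al. [8] formulate a maximum-entropy principle for them. Wu et al. [9] prove convergence of diffusive trajectories to the Haar ensemble when the Lindblad operators form a phase-neutral unitary 1-design, which takes at least $d^2$ channels in dimension $d$. They also treat its Scrooge deformation. Theorem 3 gives a necessary and sufficient criterion for time-averaged convergence to Haar. It applies to a single local channel under arbitrary driving.

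**Entropy formulas for stochastic flows.** The closest technique is the Fisher information identity of Bedrossian, Blumenthal and Punshon-Smith [10], which is related to Baxendale's relative entropy formula [11]. It expresses a combination of Lyapunov exponents through a stationary density on a sphere bundle. Our sum rule is a time-dependent counterpart for trajectories weighted by the Born rule. The new observation is that its source term is a multiple of the centered Wiener KL integrand, up to a term linear in the density matrix.

## 3 Background

### 3.1 Trajectories and regularizers

Let $\mathcal H=\mathbb C^d$ with $d\ge2$. We also allow $\mathcal H=\mathbb R^d$, with the $L_k$ and $-iH$ real, because the exchange-coupled chains of [1] have this form. Set $\beta=2$ in the complex case and $\beta=1$ in the real case.

A *policy* is a locally bounded measurable Hamiltonian $H(t)$. It may depend on the horizon $T$, but not on the record. With $X_k=L_k+L_k^\dagger$ and $\alpha_k=\langle\psi|X_k|\psi\rangle$, the state and the records obey

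$$
d\psi=-iH\psi\,dt-\tfrac12\sum_k\big(L_k^\dagger L_k-\alpha_kL_k+\tfrac14\alpha_k^2\big)\psi\,dt+\sum_k\big(L_k-\tfrac12\alpha_k\big)\psi\,dW_k,
\qquad dY_k=\alpha_k\,dt+dW_k .
$$

Write $\mu_t$ for the law of $\psi(t)$, and $\rho_t=\mathbb E|\psi(t)\rangle\langle\psi(t)|$ for its *mean*. We give the initial state a uniformly random global phase (a sign if $\beta=1$), which affects no observable.

By Girsanov's theorem [1], the regularizers are

$$
\mathrm{KL}_{\rm W}=\int_0^T\mu_t(f)\,dt,\qquad f=\tfrac12\sum_k\alpha_k^2,\qquad
R_{\rm DV}=\min_{c}\ \tfrac12\sum_k\int_0^T\mu_t\big((\alpha_k-c_k)^2\big)\,dt .
$$

A system $H=H_0+\sum_au_a(t)H_a$ is *controllable* if the amplitudes are unrestricted and the $-iH_a$ generate a Lie algebra containing $\mathfrak{su}(d)$, or $\mathfrak{so}(d)$ in the real case.

### 3.2 Unital noise and Haar rates

The noise is *unital* if $\sum_k[L_k,L_k^\dagger]=0$. This covers all dephasing and depolarizing models, at any local-oscillator phases and under heterodyne detection.

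A nonzero subspace $\mathcal S$, with projector $\Pi$, is *invariant* if every $L_k$ maps it into itself. Unitality gives $\sum_k\|\Pi L_k\Pi^\perp\|_2^2=\sum_k\|\Pi^\perp L_k\Pi\|_2^2$. So for unital noise, $\mathcal S$ is invariant exactly when $\Pi$ commutes with every $L_k$.

For any subspace of dimension $m\geq1$, let $\mathsf u_{\mathcal S}$ be the uniform (Haar) law on its unit sphere. Its *Haar rates* are

$$
h(\mathcal S)=\mathsf u_{\mathcal S}(f)=\sum_k\frac{(\operatorname{Tr}\Pi X_k)^2+\frac2\beta\operatorname{Tr}(\Pi X_k\Pi X_k)}{2m\,(m+2/\beta)},\qquad
v(\mathcal S)=h(\mathcal S)-\sum_k\frac{(\operatorname{Tr}\Pi X_k)^2}{2m^2}. \tag{1}
$$

Let $h_*$ and $v_*$ be their minima over invariant subspaces. If $h$ has a unique minimizer, we call it $\mathcal S_*$, with projector $\Pi_*$, dimension $m_*$, Haar law $\mathsf u_*$ and mean $\rho_*=\Pi_*/m_*$.

## 4 Results

### 4.1 The optimal rate

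**Theorem 1 (Optimal rate).** *Let the noise be unital. There is a constant $C$, depending only on the $L_k$, such that the following hold for every initial state and every $T\ge1$.*

*(a) Wiener KL. Every policy satisfies $\mathrm{KL}_{\rm W}\ge h_*T-CT^{5/6}$. A controllable system has $\inf\mathrm{KL}_{\rm W}\le h_*T$, and therefore*

$$
\boxed{\ \lim_{T\to\infty}\frac1T\inf\mathrm{KL}_{\rm W}=\min_{\mathcal S\ \text{invariant}}h(\mathcal S).\ }
$$

*(b) Drift variance. The same statements hold with $R_{\rm DV}$ and $v$ in place of $\mathrm{KL}_{\rm W}$ and $h$.*

*(c) Stability. If the minimizer of $h$ is unique, there is $g>0$, depending only on the $L_k$, such that every policy satisfies*

$$
\mathrm{KL}_{\rm W}\ \ge\ h_*T+g\int_0^T\|\rho_t-\rho_*\|_1\,dt-CT^{5/6}.
$$

Dark states span invariant lines with $h=0$, and decoherence-free states span invariant lines with $v=0$. These are the cases identified in [1]. When the optimal subspace is larger than a line, the regularizer conflicts with the fidelity $F=\langle\phi_{\rm target}|\rho_T|\phi_{\rm target}\rangle$.

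**Corollary 2 (Fidelity ceiling).** *Suppose that the noise is unital, the system is controllable and the minimizer of $h$ is unique. Fix $\lambda>0$. Policies that minimize $1-F+\lambda\,\mathrm{KL}_{\rm W}$ up to a bounded additive error satisfy $F\le1/m_*+O(T^{-1/6})$, for every target.*

Both statements are proved in Appendix B.

### 4.2 Optimal policies produce Haar-random trajectories

Let $\mathcal W$ be the 1-Wasserstein distance for the metric $\|\psi-\psi'\|$. Convergence in $\mathcal W$ implies convergence of every moment $\mathbb E(|\psi\rangle\langle\psi|)^{\otimes j}$.

**Theorem 3 (Rigidity).** *Suppose that the $L_k$ are Hermitian and the minimizer of $h$ is unique. For any sequence of initial states, policies and horizons $T\to\infty$,*

$$
\frac{\mathrm{KL}_{\rm W}}T\to h_*\qquad\Longleftrightarrow\qquad\frac1T\int_0^T\mathcal W(\mu_t,\mathsf u_*)\,dt\to0 .
$$

The left side fixes a single second moment. For an arbitrary ensemble, that moment can lie below its Haar value, and matching it says almost nothing about the other moments. Both the lower bound and the rigidity come from the backaction. The proof is in Appendix C.

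### 4.3 The sum rule

Regard $\mathcal H$ as $\mathbb R^n$ with $n=\beta d$, and write $\mathsf u=\mathsf u_{\mathcal H}$. For a matrix $B$, let $\sigma_B$ be the vector field on the unit sphere that generates $x\mapsto e^{sB}x/\|e^{sB}x\|$. For $\mu=p\,\mathsf u$, define

$$
D(\mu)=\int p\log p\,d\mathsf u,\qquad \mathcal I(\mu)=\sum_k\int\frac{(\sigma_{L_k}p)^2}{p}\,d\mathsf u,\qquad c_n=\frac{(n+2)(n+4)}4 .
$$

Thus $\mathcal I$ is the Fisher information along the directions of the backaction. For complex systems $c_n=(d+1)(d+2)$.

**Proposition 4 (Sum rule).** *Let the $L_k(t)$ be arbitrary bounded measurable channels, and let $\mu_0$ have a smooth positive density. Then, for every policy,*

$$
c_n\int_0^T\big(\mu_t(f_t)-\mathsf u(f_t)\big)dt=D(\mu_T)-D(\mu_0)+\frac12\int_0^T\mathcal I_t(\mu_t)\,dt+\int_0^T\operatorname{Tr}(B_t\rho_t)\,dt. \tag{2}
$$

*Here $B_t$ is a traceless Hermitian matrix, quadratic in the $L_k(t)$ and their adjoints.*

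The proof is in Appendix A. For unital noise and a Haar-random input, $\rho_t=\mathbb 1/d$ at all times. The input-averaged Wiener KL is then exactly

$$
h(\mathcal H)\,T+\frac1{c_n}\Big(D(\mu_T)+\frac12\int_0^T\mathcal I(\mu_t)\,dt\Big).
$$

So no policy beats scrambling on average over inputs, at any horizon.

For a fixed input, the controller can do better by confining the state. Theorem 1 shows that this is its only advantage. The reason is that unital noise lowers the purity of $\rho_t$ whenever its eigenspaces fail to be invariant, and the total loss of purity is at most one.

## 5 Examples

### 5.1 Pauli noise

Let $L_k=\sqrt{\kappa_k}P_k$ with non-identity Pauli strings $P_k$ on $N$ qubits, and let $\kappa=\sum_k\kappa_k>0$. By (1), an invariant subspace has $h\ge2\kappa/(m+1)$, with equality for the whole space. Hence

$$
\mathcal S_*=\mathcal H,\qquad h_*=\frac{2\kappa}{2^N+1}.
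$$

In particular, suppose that only $\sigma_z$ of the first qubit is monitored. Every Hamiltonian $H(t)$ and every initial state give

$$
\liminf_{T\to\infty}\frac1T\int_0^T\mathbb E\big[\langle\sigma_z^{(1)}\rangle^2\big]dt\ \ge\ \frac1{2^N+1}.
$$

The average converges to this value exactly when the whole register becomes Haar random in the sense of Theorem 3. For one qubit, the optimal ensemble covers the Bloch sphere uniformly and does not concentrate at the equator.

In this model an unregularized controllable system can reach fidelity arbitrarily close to one by waiting in an eigenstate of $\sigma_z^{(1)}$. At any fixed $\lambda>0$, the proof of Corollary 2 gives $\rho_T\to\mathbb 1/2^N$, so $F\to2^{-N}$.

### 5.2 Qubit chains

Consider the exchange-coupled chains of [1] with one excitation, dephasing rates $\kappa_i>0$, and amplitude damping switched off. In the basis $(-i)^j|j\rangle$, the couplings generate all real rotations, so the system is controllable with $\beta=1$. The invariant subspaces are spanned by sets $S$ of sites, and

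$$
h(S)=2\sum_i\kappa_i-\frac{8(m-1)}{m(m+2)}\sum_{i\in S}\kappa_i,\qquad m=|S|.
$$

The Wiener KL therefore confines the excitation to the *noisiest* sites.

For the four-site chain with edge-to-interior ratio $r\ge1$, the optimum is the whole chain if $r<7$. If $r>7$, it consists of both edges and either interior site.

For the IBM Kingston calibration in [1], the dephasing rates from q14 to q9 are $(0.92,\,0.80,\,1.13,\,4.74,\,28.69,\,6.28)\ \mathrm{ms}^{-1}$. For $m=2,\dots,6$, the largest values of $\frac{m-1}{m(m+2)}\sum_{i\in S}\kappa_i$ are $4.37,\ 5.29,\ 5.10,\ 4.77,\ 4.43$. The unique optimum is $\{\text{q11},\text{q10},\text{q9}\}$, and the long-time fidelity ceiling is $1/3$.

### 5.3 Non-unital noise

Unitality cannot be dropped from Theorem 1. For $L_1=\sigma_-$ and $L_2=\sqrt\varepsilon\,\sigma_+$, only the whole space is invariant, and $h=(1+\varepsilon)/6$. Yet $f\le2\sum_k\langle L_k^\dagger L_k\rangle$, so an undriven qubit starting in $|0\rangle$ has rate at most $4\varepsilon$.

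The sum rule still locates the optimum when dephasing dominates. Add local decay of total rate $\gamma$ to the model of Section 5.1. For a controllable system, every limit point of $T^{-1}\inf\mathrm{KL}_{\rm W}$ lies between

$$
\frac{2\kappa-\gamma/2}{2^N+1}\qquad\text{and}\qquad\frac{2\kappa+\gamma/2}{2^N+1}. \tag{3}
$$

This is shown at the end of Appendix B.

## 6 Conclusion

For unital noise, long-time minimization of either QMaxCal regularizer reduces to comparing Haar averages over invariant subspaces. For Hermitian channels with a unique optimal subspace, the minimizers of the Wiener KL are exactly the policies that randomize the trajectories over it. This makes the regularizer a poor objective for state transfer when $m_*>1$, and a faithful objective for preparing Haar-random ensembles.

**Limitations.** (i) The lower bounds hold for all policies, but our construction for approaching them uses arbitrarily strong pulses. (ii) We do not claim that the error $T^{5/6}$ is optimal. (iii) Theorem 3 uses compactness and gives no rate. (iv) Detection is assumed to be perfectly efficient, as in [1].

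**Future directions.** The exact rate remains open for non-unital noise, for inefficient detection and under a fluence constraint.

## Appendix A. Derivation of the sum rule

**Setup.** Let $U_t$ be the propagator of $H$. In the interaction picture the Hamiltonian is zero and the channels are $U_t^\dagger L_kU_t$. The quantities in (2) are unchanged. We may therefore work with bounded measurable channels $L_k(t)$ and no Hamiltonian. Constants $C$ may change from line to line and never depend on the policy.

We use the standard linear form of the trajectory equation [12]. Under the Wiener measure $P_W$, let

$$
dM_t=-\tfrac12\sum_kL_k^\dagger L_kM_t\,dt+\sum_kL_kM_t\,dY_k,\qquad M_0=\mathbb 1 .
$$

The record law $P_\psi$ from a unit vector $\psi$ has density $\|M_t\psi\|^2$ on $[0,t]$, and the state is $M_t\psi/\|M_t\psi\|$. Extending functions $\chi$ on the sphere to be homogeneous of degree zero, we have

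$$
\mu_t(\chi)=\int\mathbb E_W\big[\|M_t\psi\|^2\chi(M_t\psi)\big]\,\mu_0(d\psi). \tag{4}
$$

In real coordinates, $\sigma_B\chi=(Bx)\cdot\nabla\chi$. With $\operatorname{tr}$ the trace on $\mathbb R^n$,

$$
[\sigma_A,\sigma_B]=-\sigma_{[A,B]},\qquad \operatorname{div}\sigma_B=\operatorname{tr}B-n\,x^{\mathsf T}Bx .
$$

Stars denote adjoints in $L^2(\mathsf u)$.

**Proof of Proposition 4.** The case $n=1$ is trivial, so let $n\geq 2$.

*Step 1 (generator).* Put $\ell_B=(Bx)\cdot\nabla$. The linear equation has generator $\frac12\sum_k(\ell_{L_k}^2-\ell_{X_kL_k})$, which annihilates $\|x\|^2$. Also $\ell_{L_k}\|x\|^2=\alpha_k\|x\|^2$. By (4), the state has generator

$$
\mathcal G=\sum_k\Big(\tfrac12\sigma_{L_k}^2+\alpha_k\sigma_{L_k}-\tfrac12\sigma_{X_kL_k}\Big). \tag{5}
$$

Replacing $L_k$ by $L_k-a/2$, with $a$ real, adds $\frac a4\sigma_{L_k^\dagger-L_k}$ to $\mathcal G$. This is a Hamiltonian term. It is divergence-free, and it vanishes if $L_k$ is Hermitian.

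*Step 2 (source term).* Let $V=\mathcal G^*1$. By Step 1, we may compute $V$ after shifting the channels so that every $X_k$ is traceless. Put $q=n/2$. For one channel, let $b=\langle XL+L^\dagger X\rangle$. Then

$$
\sigma_L^*=-\sigma_L+q\alpha,\qquad\sigma_L\alpha=b-\alpha^2,\qquad\operatorname{div}\sigma_{XL}=\tfrac12\operatorname{tr}X^2-qb .
$$

Its contribution to $V$ is $(\frac q2+1)\sigma_L^*\alpha+\frac12\operatorname{div}\sigma_{XL}$. Thus, in terms of the shifted channels,

$$
V=\sum_k\Big(\tfrac12(q+1)(q+2)\,\alpha_k^2-(q+1)\,b_k+\tfrac14\operatorname{tr}X_k^2\Big). \tag{6}
$$

Undoing the shifts changes $\alpha_k^2$ by the expectation of a Hermitian matrix. Hence

$$
V=c_n\big(f-\mathsf u(f)\big)-\langle\psi|B|\psi\rangle
$$

with $B$ Hermitian and quadratic in the channels. Since $\mathsf u(V)=\mathsf u(\mathcal G1)=0$, the matrix $B$ is traceless.

*Step 3 (entropy balance).* A change of variables in (4) gives the density

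$$
p_t(y)=\mathbb E_W\Big[p_0(M_t^{-1}y)\,\|M_t^{-1}y\|^{-n-2}\,|{\det}_{\mathbb R}M_t|^{-1}\Big].
$$

Both $M_t$ and $M_t^{-1}$ solve linear equations with bounded coefficients, so they have moments of every order. Uniformly on $[0,T]$, the density therefore has bounded spatial derivatives of every order and, by Jensen's inequality, a positive lower bound. It solves $\partial_tp=\mathcal G^*p$. For almost every $t$,

$$
\frac d{dt}D(\mu_t)=\int p\,\mathcal G\log p\,d\mathsf u=\int\mathcal Gp\,d\mathsf u-\tfrac12\mathcal I_t(\mu_t)=\mu_t(V_t)-\tfrac12\mathcal I_t(\mu_t). \tag{7}
$$

Integrating gives (2). ∎

## Appendix B. Proof of Theorem 1

**Notation.** Write $J_\tau(\mu)=\int_0^\tau\mu_t(f_t)\,dt$ for the cost from an initial law $\mu$. It equals $\int D_{\rm KL}[P_\psi\|P_W]\,\mu(d\psi)$ and is linear in $\mu$. For Hermitian $Z$, set

$$
\delta(Z)^2=\sum_k\|[L_k,Z]\|_2^2,
$$

and define $\delta_t$ in the same way with the channels $L_k(t)$. We identify subspaces with their projectors.

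**Lemma 5 (Continuity).** *Let $\mu_t,\hat\mu_t$ evolve under bounded channels $L_k(t),\hat L_k(t)$, and let $\Lambda=\int_0^\tau\sum_k\|L_k-\hat L_k\|_2^2\,dt$. For $t\le\tau$,*

$$
\mathcal W(\mu_t,\hat\mu_t)\le4\,\mathcal W(\mu_0,\hat\mu_0)+C\sqrt{(1+\tau)\Lambda}.
$$

*Proof.* Let $\phi,\hat\phi$ solve the two linear equations with the same noise, starting from unit vectors. Put $\Delta_k=L_k-\hat L_k$ and

$$
e_t^2=\mathbb E_W\|\phi-\hat\phi\|^2=2-2\operatorname{Re}\mathbb E_W\langle\hat\phi,\phi\rangle .
$$

Itô's formula gives

$$
\frac d{dt}e_t^2=\sum_k\operatorname{Re}\mathbb E_W\Big[\langle\Delta_k\hat\phi,\Delta_k\phi\rangle-\big\langle\hat\phi,(\hat L_k^\dagger\Delta_k-\Delta_k^\dagger\hat L_k)(\phi-\hat\phi)\big\rangle\Big].
$$

We could subtract $\hat\phi$ in the last term because the matrix there is anti-Hermitian. Thus $\bar e=\sup_{t\le\tau}e_t$ satisfies $\bar e^2\le e_0^2+\Lambda+C\sqrt{\tau\Lambda}\,\bar e$. It follows that $\bar e\le e_0+C\sqrt{(1+\tau)\Lambda}$.

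A 1-Lipschitz function $\chi$ on the sphere can be shifted so that $|\chi|\le1$. Then

$$
\big|\|\phi\|^2\chi(\phi)-\|\hat\phi\|^2\chi(\hat\phi)\big|\le(\|\phi\|+3\|\hat\phi\|)\,\|\phi-\hat\phi\|,
$$

whose expectation is at most $4e_t$. Apply (4) and average over an optimal coupling of the initial laws. ∎

**Lemma 6 (Dependence on the initial law).** *If $\mu,\mu'$ have means $\rho,\rho'$, then*

$$
|J_\tau(\mu)-J_\tau(\mu')|\le2\log d+C\tau\|\rho-\rho'\|_1 .
$$

*Proof.* The mixture $P_\rho=\int P_\psi\,d\mu$ has density $\operatorname{Tr}(M_\tau\rho M_\tau^\dagger)$, so it depends only on $\rho$. Moreover,

$$
J_\tau(\mu)=D_{\rm KL}[P_\rho\|P_W]+\int D_{\rm KL}[P_\psi\|P_\rho]\,d\mu .
$$

For $\mu$-almost every $\psi$ we have $|\psi\rangle\langle\psi|\le\langle\psi|\rho^{-1}|\psi\rangle\,\rho$, with the inverse taken on the support. Hence $dP_\psi/dP_\rho\le\langle\psi|\rho^{-1}|\psi\rangle$. By Jensen's inequality, the last integral lies in $[0,\log d]$. Laws with equal means therefore have costs within $\log d$.

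For unequal means we use the mixing argument of [13]. Write $\rho+\epsilon\omega=\rho'+\epsilon\omega'$ with density matrices $\omega,\omega'$ and $\epsilon=\frac12\|\rho-\rho'\|_1\le1$. Choose laws $\xi,\xi'$ with means $\omega,\omega'$. Then $(\mu+\epsilon\xi)/(1+\epsilon)$ and $(\mu'+\epsilon\xi')/(1+\epsilon)$ have equal means. The claim follows from linearity and $0\le J_\tau\le C\tau$. ∎

**Lemma 7 (Compression).** *Let the $L_k(t)$ be unital, let $\Pi$ have rank $m\geq1$, let $\tau\ge1$, and put $\Lambda=\int_0^\tau\delta_t(\Pi)^2dt$. Start from a law on the unit sphere of $\operatorname{ran}\Pi$. Let $\mu_t$ be its evolution under the $L_k(t)$. Let $\nu_t$, with mean $\varrho_t$, be its evolution under the $\Pi L_k(t)\Pi$. For $t\le\tau$,*

$$
\mathcal W(\mu_t,\nu_t)\le C\sqrt{\tau\Lambda},\qquad\|\varrho_t-\Pi/m\|_1\le\|\varrho_0-\Pi/m\|_1+C\sqrt{\tau\Lambda}.
$$

*In particular,*

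$$
J_\tau(\mathsf u_\Pi)\ge\int_0^\tau\mathsf u_\Pi(f_t)\,dt-C\tau^{3/2}\Lambda^{1/2}. \tag{8}
$$

*Proof.* The first bound is Lemma 5 with $\hat L_k=\Pi L_k\Pi+\Pi^\perp L_k\Pi^\perp$.

By unitality, the compressed Lindblad generator sends $\Pi$ to

$$
\sum_k\big(\Pi L_k^\dagger\Pi^\perp L_k\Pi-\Pi L_k\Pi^\perp L_k^\dagger\Pi\big),
$$

whose trace norm is at most $\delta_t(\Pi)^2$. Duhamel's formula and trace-norm contractivity give the second bound, because $\Lambda\le C\sqrt{\tau\Lambda}$.

Finally, apply (2) on $\operatorname{ran}\Pi$ with $\nu_0=\mathsf u_\Pi$. The initial entropy is zero, and the other entropy and Fisher terms are nonnegative. Since $B_t$ is traceless, the second bound gives $|\operatorname{Tr}B_t\varrho_t|\le C\sqrt{\tau\Lambda}$. The compressed running cost is the restriction of $f_t$, which is Lipschitz, so the first bound yields (8). ∎

From here on, set $g=0$ and omit the terms containing $\rho_*$ unless the minimizer of $h$ is unique.

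**Lemma 8 (Almost invariant subspaces).** *For unital noise, every projector $\Pi$ of rank $m\geq1$ satisfies*

$$
h(\Pi)\ge h_*+g\|\Pi/m-\rho_*\|_1-C\delta(\Pi),
$$

*with a constant $g>0$ when the minimizer is unique.*

*Proof.* Let $\mathcal A$ be the commutant of the $L_k$ and $L_k^\dagger$. Two projectors in $\mathcal A$ at distance less than one are conjugate by a unitary in $\mathcal A$, so they have the same $h$. By compactness, $h$ takes finitely many values on invariant subspaces. If the minimizer is unique, choose $g>0$ so that every other value is at least $h_*+2g$. This proves the claim when $\delta(\Pi)=0$.

On Hermitian matrices, $\delta$ is a seminorm whose kernel is the Hermitian part of $\mathcal A$. So some Hermitian $Z\in\mathcal A$ has $\|Z-\Pi\|_2\le C\delta(\Pi)$. The spectral projector $\Pi'=\mathbf 1_{Z>1/2}$ lies in $\mathcal A$ and is a projector nearest to $Z$. Hence $\|\Pi'-\Pi\|_2\le2C\delta(\Pi)$.

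If this distance is less than one, the ranks agree, and the claim follows because $h$ is Lipschitz at fixed rank. Otherwise $\delta(\Pi)$ is bounded below, and it suffices to enlarge $C$. ∎

**Proof of the lower bounds in (a) and (c).** Consider a window $[s,s+\tau]$ with $\tau\ge1$. Let $U_t$ propagate $H$ from $s$ to $s+t$, and use the corresponding interaction picture. Put

$$
\tilde\rho_t=U_t^\dagger\rho_{s+t}U_t,\qquad \epsilon=\operatorname{Tr}\rho_s^2-\operatorname{Tr}\rho_{s+\tau}^2 .
$$

*Step 1 (purity).* For unital noise the Lindblad equation reads

$$
\dot{\tilde\rho}=\tfrac12\sum_k\big([L_k,\tilde\rho]L_k^\dagger+L_k[\tilde\rho,L_k^\dagger]\big).
$$

It gives $\frac d{dt}\operatorname{Tr}\tilde\rho_t^2=-\delta_t(\tilde\rho_t)^2$ and $\|\dot{\tilde\rho}_t\|_1\le C\delta_t(\tilde\rho_t)$. Therefore $\int_0^\tau\delta_t(\tilde\rho_t)^2dt=\epsilon$, and

$$
\|\tilde\rho_t-\rho_s\|_1\le C\sqrt{\tau\epsilon},\qquad\Big(\int_0^\tau\delta_t(\rho_s)^2dt\Big)^{1/2}\le C\tau\sqrt\epsilon. \tag{9}
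$$

*Step 2 (spectral layers).* Let $r_1\ge\dots\ge r_d$ be the eigenvalues of $\rho_s$, and set $r_{d+1}=0$. Let $\Pi_j$ project onto the first $j$ eigenvectors. Then

$$
\rho_s=\sum_jw_j\,\Pi_j/j,\qquad w_j=j(r_j-r_{j+1})\ge0,\qquad\sum_jw_j=1 .
$$

Comparing entries in the eigenbasis gives $(r_j-r_{j+1})\,\delta_t(\Pi_j)\le\delta_t(\rho_s)$. With $\Lambda_j=\int_0^\tau\delta_t(\Pi_j)^2dt$, it follows from (9) that

$$
\sum_jw_j\Lambda_j^{1/2}\le C\tau\sqrt\epsilon .
$$

*Step 3 (one window).* The law $\sum_jw_j\mathsf u_{\Pi_j}$ has the same mean as $\mu_s$. Lemma 6 and (8) give

$$
J_\tau(\mu_s)\ge\sum_jw_j\int_0^\tau h(U_t\Pi_jU_t^\dagger)\,dt-2\log d-C\tau^{5/2}\sqrt\epsilon .
$$

Apply Lemma 8, noting that $\int_0^\tau\delta(U_t\Pi_jU_t^\dagger)\,dt\le\sqrt{\tau\Lambda_j}$. Convexity of the trace norm and the first bound in (9) then yield

$$
\int_s^{s+\tau}\mu_t(f)\,dt\ge h_*\tau+g\int_s^{s+\tau}\|\rho_t-\rho_*\|_1dt-2\log d-C\tau^{5/2}\sqrt\epsilon .
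$$

*Step 4 (summation).* Divide $[0,T]$ into $M=\lfloor T^{5/6}\rfloor$ equal windows, so that $1\le\tau\le2T^{1/6}$. Their purity losses sum to at most one. By Cauchy–Schwarz, the total error is at most $2M\log d+C\tau^{5/2}\sqrt M\le CT^{5/6}$. ∎

**Proof of the upper bound in (a).** In a controllable system, every special unitary matrix (special orthogonal if $\beta=1$) is a finite product of factors $e^{-isH_a}$. It can therefore be approximated by a pulse of arbitrarily short duration. Applying such pulses on a fine grid shows that every piecewise constant path in this group is, up to phase, an $L^2([0,T])$ limit of propagators. By Lemma 5 we may use these paths as policies.

Let $\mathcal S$ be invariant, and rotate the initial state into it. At times $0,\varepsilon,2\varepsilon,\dots$, apply independent Haar-random special unitary (or special orthogonal) transformations of $\mathcal S$. The state stays in $\mathcal S$. Averaged over these transformations, it is Haar distributed up to phase at the start of each interval.

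Since $\mathcal Gf$ is bounded, the average cost is $Th(\mathcal S)+O(T\varepsilon)$. Some deterministic choice does at least as well. Let $\varepsilon\to0$ and minimize over $\mathcal S$. ∎

**Proof of (b).** The minimizing constants in $R_{\rm DV}$ are the mean drifts, so $|c_k|\le\|X_k\|$. By Step 1 of Appendix A, $\mu_t$ is also the ensemble of the channels $L_k-c_k/2$ under a modified Hamiltonian. Their Wiener KL is $R_{\rm DV}$.

These channels are unital, with the same invariant subspaces and the same $\delta$. Their Haar rates are $\frac12\sum_k\mathsf u_{\mathcal S}((\alpha_k-c_k)^2)\ge v(\mathcal S)$. The lower bound in (a) applies, with $g=0$ and with constants uniform over bounded $c$.

For the upper bound, repeat the preceding construction with $c_k=\mathsf u_{\mathcal S}(\alpha_k)$. ∎

**Proof of Corollary 2.** By (a), these policies have $\mathrm{KL}_{\rm W}\le h_*T+O(1)$. By (c), some $t\le T$ has $\|\rho_t-\rho_*\|_1=O(T^{-1/6})$. Positive unital maps do not increase the largest eigenvalue, so $F\le\|\rho_T\|\le\|\rho_t\|\le1/m_*+O(T^{-1/6})$. ∎

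**Proof of (3).** The upper value is $h(\mathcal H)$, and the construction above does not need unitality when $\mathcal S=\mathcal H$.

For the lower value, put $d=2^N$. A Pauli channel has $b_k=4\kappa_k$, and a decay channel has $b_k=2\langle L_k^\dagger L_k\rangle\ge0$. So (6) gives

$$
V\le(d+1)(d+2)f-2(d+2)\kappa+d\gamma/2 .
$$

Replace the initial law by one with smooth positive density within distance $\varepsilon$. By Lemma 5, the rate changes by at most $C\varepsilon$. By (7), $\int_0^T\mu_t(V_t)\,dt\ge-D(\mu_0)$ for every policy. Divide by $T$, let $T\to\infty$, and then let $\varepsilon\to0$. ∎

## Appendix C. Proof of Theorem 3

Small Fisher information constrains the density only along the backaction, which may be a single direction at each time. The next two lemmas show that if this constraint persists under the dynamics, it extends to all directions.

**Lemma 9 (Transitivity).** *Let $A_1,\dots,A_r$ be traceless real symmetric $n\times n$ matrices, not all zero. Suppose that the polynomial $\sum_a(x^{\mathsf T}A_ax)^2$ is divisible by $x^{\mathsf T}x$. Let $\mathfrak g$ be the Lie algebra they generate. Then the fields $\sigma_Z$, $Z\in\mathfrak g$, span every tangent space of the sphere.*

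*Proof.* Call an orthonormal pair $(x,y)$ *degenerate* if $y^{\mathsf T}Zx=0$ for all $Z\in\mathfrak g$. We must show that there is no such pair.

For a degenerate pair, $z=x+iy$ satisfies $z^{\mathsf T}z=0$, so $\sum_a(z^{\mathsf T}A_az)^2=0$. Each number $z^{\mathsf T}A_az=x^{\mathsf T}A_ax-y^{\mathsf T}A_ay$ is real. Hence

$$
x^{\mathsf T}A_ax=y^{\mathsf T}A_ay\qquad\text{for all }a. \tag{10}
$$

Conjugation by $e^{sA_a}$ preserves $\mathfrak g$. The pair $(e^{sA_a}x,e^{-sA_a}y)$, after normalization, is therefore degenerate too. Differentiating (10) along this family at $s=0$ gives

$$
\|(A_a-x^{\mathsf T}A_ax)x\|^2=-\|(A_a-y^{\mathsf T}A_ay)y\|^2 .
$$

So $x$ is an eigenvector of every $A_a$, and thus of every element of $\mathfrak g$. Then $(x,y')$ is degenerate for every unit vector $y'\perp x$. By (10), each $A_a$ is scalar and hence zero, a contradiction. ∎

**Lemma 10 (Vanishing Fisher information).** *Let $\nu^j_t$, $t\in[0,1]$, be ensembles on the unit sphere of $\mathbb R^n$ with smooth positive initial densities. Let them evolve under uniformly bounded traceless symmetric channels $A^j_1(t),\dots,A^j_K(t)$. Suppose that*

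$$
\inf_j\int_0^1\sum_k\|A^j_k\|_2^2\,dt>0,\qquad\sup_jD(\nu^j_0)<\infty,\qquad\int_0^1\mathcal I^j_t(\nu^j_t)\,dt\to0 .
$$

*Then $\mathcal W(\nu_0^j,\mathsf u)\to0$.*

*Proof.* It suffices to show that every subsequence has a further subsequence with this limit.

*Step 1 (limit dynamics).* The generator (5) is linear in $Q^j_t=\sum_kA^j_k\otimes A^j_k$. We view this as a positive semidefinite operator on the space of traceless symmetric matrices. Along a subsequence, $Q^j\to Q$ in the weak-star topology of $L^\infty$. The limit is positive semidefinite, and nonzero on a set of times of positive measure.

For smooth $\chi$, the functions $t\mapsto\nu^j_t(\chi)$ are uniformly Lipschitz. Along a further subsequence they converge uniformly to $\nu_t(\chi)$, for a weakly continuous curve of laws $\nu_t$. Lower semicontinuity of $D$ gives $\nu_0=p_0\mathsf u$ with $p_0\in L^1$. Write $p_t$ for the distributional density of $\nu_t$.

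Passing to the limit gives $\partial_tp=\mathcal G_t^*p$. Here $\mathcal G_t$ is the generator (5) for any channels $A_a$ with $Q_t=\sum_aA_a\otimes A_a$. These channels span $\operatorname{ran}Q_t$.

By Cauchy–Schwarz,

$$
\sum_k\nu_t^j\big(\sigma_{A_k^j}^*\chi\big)^2\le\|\chi\|_\infty^2\,\mathcal I^j_t(\nu^j_t).
$$

The left side is the quadratic form $Q^j_t$ evaluated at the linear functional $A\mapsto\nu^j_t(\sigma_A^*\chi)$, and this functional converges uniformly in $t$. Integrate in time and pass to the limit, for $\chi$ in a countable $C^1$-dense set. For almost every $t$ we obtain

$$
\sigma_Ap_t=0\qquad\text{for all }A\in\operatorname{ran}Q_t. \tag{11}
$$

*Step 2 (transport).* Put $V_t=\mathcal G_t^*1$ and $S_t=\sum_aA_a^2$. By (5) and (11), the forward equation reduces to

$$
\partial_tp=\sigma_{S_t}p+V_tp .
$$

Let $\dot N_t=-S_tN_t$ with $N_0=\mathbb 1$, and put $\Phi_t(x)=N_tx/\|N_tx\|$. Measure-valued solutions of this transport equation are unique, by testing against the smooth solutions of its adjoint. Hence

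$$
\tilde p_t:=p_t\circ\Phi_t=e^{\Psi_t}p_0,\qquad\Psi_t=\int_0^tV_s\circ\Phi_s\,ds .
$$

The integrands are rational functions with denominators $(x^{\mathsf T}N_s^{\mathsf T}N_sx)^2$. These stay uniformly away from zero on a complex neighborhood of the sphere. So $\Psi_t$ is real analytic on the sphere.

*Step 3 (a finite-dimensional constraint).* Let $\mathfrak h$ be the space of real matrices $B$ such that $\sigma_Bp_0=\theta_Bp_0$, in distributions, for some real analytic $\theta_B$. This function is unique, because $\{p_0>0\}$ has positive measure. The commutator formula shows that $\mathfrak h$ is a Lie algebra. For $B\in\mathfrak h$,

$$
\sigma_B\tilde p_t=\theta^t_B\,\tilde p_t,\qquad\theta^t_B=\theta_B+\sigma_B\Psi_t .
$$

Thus $\theta^t$ is a linear map from $\mathfrak h$ to the continuous functions on the sphere. By Lebesgue's differentiation theorem, it is differentiable in norm for almost every $t$, with $\dot\theta^t_B=\sigma_B(V_t\circ\Phi_t)$.

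We claim that, for almost every $t$,

$$
\dot\theta^t(\ker\theta^t)\subseteq\operatorname{ran}\theta^t. \tag{12}
$$

Suppose that this fails at a point of differentiability $t$, for some $A\in\ker\theta^t$. Choose $B_1,\dots,B_r$ whose images form a basis of $\operatorname{ran}\theta^t$. As $t'\to t$, the functions $\theta^{t'}_{B_1},\dots,\theta^{t'}_{B_r}$ and $\theta^{t'}_A/(t'-t)$ have linearly independent limits. So the rank exceeds $r$ at all nearby $t'\ne t$, and $t$ is isolated among the times of rank $r$. There are only countably many such $t$, which proves (12).

*Step 4 (the source term vanishes).* Fix $t$ with $Q_t\ne0$ at which (11) and (12) hold. Take a nonzero $A\in\operatorname{ran}Q_t$, and put $\tilde A=N_t^{-1}AN_t$. By (11), $\sigma_{\tilde A}\tilde p_t=0$. Hence $\tilde A\in\mathfrak h$ and $\theta^t_{\tilde A}=0$. By (12),

$$
\sigma_{\tilde A}(V_t\circ\Phi_t)=\theta^t_B\qquad\text{for some }B\in\mathfrak h .
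$$

The map $[\tilde A,\cdot\,]$ preserves $\mathfrak h$ and is diagonalizable with real eigenvalues. Write $B=\sum_\omega B_\omega$ with $B_\omega\in\mathfrak h$ and $[\tilde A,B_\omega]=\omega B_\omega$. Applying the commutator formula to $\tilde p_t$ gives

$$
\sigma_{\tilde A}\theta^t_{B_\omega}=-\omega\,\theta^t_{B_\omega}.
$$

These functions are bounded, and the flow of $\sigma_{\tilde A}$ exists for all real times. So $\theta^t_{B_\omega}=0$ whenever $\omega\ne0$, and therefore $\sigma_{\tilde A}\theta^t_B=0$. Equivalently, $\sigma_A^2V_t=0$.

Along each flow line of $\sigma_A$, the function $V_t$ is now affine and bounded, hence constant. Let $x_+$ and $x_-$ be any unit vectors in the top and bottom eigenspaces of $A$. The flow line through $(x_++x_-)/\sqrt2$ joins them, so $V_t(x_+)=V_t(x_-)$. Thus $V_t$ is constant on the unit sphere of the top eigenspace.

A dense set of points flows to that sphere, so $V_t$ is constant everywhere. Its Haar mean is zero, and therefore $V_t\equiv0$.

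*Step 5 (conclusion).* At such a time, homogenizing the identity $V_t\equiv0$ in (6) shows that $\sum_a(x^{\mathsf T}A_ax)^2$ is divisible by $x^{\mathsf T}x$. Equation (11) extends to the Lie algebra generated by the $A_a$. By Lemma 9, all derivatives of $p_t$ vanish, so $p_t=1$.

When $Q_t=0$ we also have $V_t=0$. Hence $\Psi_t=0$ for all $t$, and $p_0=p_t\circ\Phi_t$. Choosing a time with $p_t=1$ gives $p_0=1$. ∎

**Proof of Theorem 3.** The implication from right to left holds because $f$ is Lipschitz.

Assume that $\mathrm{KL}_{\rm W}/T\to h_*$. Theorem 1(c) gives

$$
\frac1T\int_0^T\|\rho_t-\rho_*\|_1\,dt\to0. \tag{13}
$$

The mean distance from $\psi(t)$ to the unit sphere of $\mathcal S_*$ is at most $(2\operatorname{Tr}\Pi_*^\perp\rho_t)^{1/2}$. If $m_*=1$, this bound and the phase invariance of $\mu_t$ finish the proof.

Let $m_*\ge2$. Some $L_k$ is then non-scalar on $\mathcal S_*$, since otherwise every line in $\mathcal S_*$ would also minimize $h$. Suppose that the conclusion fails. Along a subsequence, there is $\eta>0$ such that $\mathcal W(\mu_t,\mathsf u_*)>\eta$ on a set of times of measure at least $\eta T$. We construct ensembles that contradict Lemma 10.

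*Step 1 (a random window).* Fix an integer $\tau\ge1$, and draw $s$ uniformly from $[0,T-\tau-1]$. Use the interaction picture based at $s$, and let $\tilde\mu_t$ be the image of $\mu_{s+t}$ under $U_t^\dagger$. Below, $o(1)$ denotes a quantity whose expected absolute value tends to zero as $T\to\infty$, uniformly in $t\in[0,\tau+1]$.

The expected purity loss in $[s,s+\tau+1]$ is at most $(\tau+1)/(T-\tau-1)$. By (9) and (13),

$$
\rho_s=\rho_*+o(1),\qquad\int_0^{\tau+1}\delta_t(\Pi_*)^2dt=o(1),\qquad U_t\Pi_*U_t^\dagger=\Pi_*+o(1). \tag{14}
$$

*Step 2 (a smooth restart).* Move each point of $\mu_s$ to a nearest point on the unit sphere of $\mathcal S_*$. Then apply the heat semigroup of that sphere, for a fixed time so short that it moves every law by at most $\eta/16$ in $\mathcal W$. Call the result $\nu_0$.

This law has a smooth positive density with respect to $\mathsf u_*$, and $D(\nu_0)\le C_\eta$. Its mean is $\rho_*+o(1)$, because the heat semigroup multiplies traceless quadratic forms by a constant in $(0,1)$.

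Let $\nu_t$ evolve under the channels $\Pi_*L_k(t)\Pi_*$. By Lemmas 5 and 7 and (14), its mean remains $\rho_*+o(1)$, and

$$
\mathcal W(\nu_t,\tilde\mu_t)\le\eta/4+o(1). \tag{15}
$$

*Step 3 (a bound independent of the window length).* Lemmas 6 and 7 give

$$
\int_0^t\nu_r(f_r)\,dr\le\int_s^{s+t}\mu_r(f)\,dr+2\log d+o(1).
$$

Since $f\ge0$, the integral on the right has expectation at most $t\,\mathrm{KL}_{\rm W}/(T-\tau-1)=h_*t+o(1)$. By (14), $\mathsf u_*(f_r)=h_*+o(1)$. The sum rule on $\mathcal S_*$ now yields

$$
\mathbb E\Big[D(\nu_t)+\frac12\int_0^t\mathcal I_r(\nu_r)\,dr\Big]\le C_\eta+o(1),\qquad t\le\tau+1, \tag{16}
$$

where $C_\eta$ does not depend on $\tau$.

*Step 4 (selection).* Draw $t$ uniformly from $[0,\tau]$, independently of $s$. By (16), for large $T$ and a larger constant $C_\eta$,

$$
\mathbb E\,D(\nu_t)\le C_\eta,\qquad\mathbb E\int_t^{t+1}\mathcal I_r(\nu_r)\,dr\le C_\eta/\tau .
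$$

With probability at least $\eta-o(1)$ we have $\mathcal W(\mu_{s+t},\mathsf u_*)>\eta$. By (14), the image of $\mathsf u_*$ under $U_t$ is within $o(1)$ of $\mathsf u_*$. Together with (15), this gives $\mathcal W(\nu_t,\mathsf u_*)\ge\eta/2$ with probability at least $\eta-o(1)$.

Let $A_k(r)$ be the traceless part on $\mathcal S_*$ of $\Pi_*L_k(r)\Pi_*$. These channels are Hermitian, so removing their traces changes neither the dynamics nor $\mathcal I$. Some $L_k$ is non-scalar on $\mathcal S_*$. Hence (14) gives $\int_t^{t+1}\sum_k\|A_k\|_2^2\,dr\ge c_0$ with probability $1-o(1)$, where $c_0>0$ depends only on the noise.

By Markov's inequality, for large $T$ there is a choice of $(s,t)$ with

$$
D(\nu_t)\le\frac{8C_\eta}\eta,\qquad\int_t^{t+1}\mathcal I_r(\nu_r)\,dr\le\frac{8C_\eta}{\eta\tau},\qquad\int_t^{t+1}\sum_k\|A_k\|_2^2\,dr\ge c_0,\qquad\mathcal W(\nu_t,\mathsf u_*)\ge\frac\eta2 .
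$$

Make such a choice for each $\tau=1,2,\dots$, and shift $[t,t+1]$ to $[0,1]$. On $\mathcal S_*\cong\mathbb R^{\beta m_*}$, the resulting ensembles satisfy the hypotheses of Lemma 10 and violate its conclusion. ∎
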